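# GUE spacings at most levels of last-passage percolation with general weights in thin rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider last-passage percolation along several disjoint paths in an $M\times N$ rectangle. The weights are i.i.d., with a bounded density and finite moments of all orders. For fixed $N$ and $M\to\infty$, the differences of the passage times are known to converge to the eigenvalues of the minors of the Gaussian Unitary Ensemble. We let $N$ grow, assuming only $M\ge N^{1+\varepsilon}$. We prove that, for all but $N^{1-c}$ of the heights $n\le N$, the empirical statistics of the spacings are asymptotically those of GUE. This follows from a theorem which, for $M\le N^6$, transfers sufficiently unlikely events from the GUE minors to the percolation model.

## 1 Introduction

Let $(w_{m,j})$ be i.i.d. real weights on $\mathbb Z^2$, where $m$ is the column and $j$ the row. For $k\le n\le M$, let $H^n_k$ be the largest total weight of $k$ disjoint north-east paths from $(1,1),\dots,(1,k)$ to $(M,n-k+1),\dots,(M,n)$. Set $H^n_0=0$ and
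$$\lambda^n_k=H^n_k-H^n_{k-1}.$$
For nonnegative weights, the *level* $\lambda^n$ is the shape that the Robinson–Schensted–Knuth (RSK) correspondence associates with the first $n$ rows.

Let $X$ be an $N\times N$ GUE matrix, with density proportional to $\exp(-\frac12\operatorname{Tr}X^2)$. Let $\xi^n_1\ge\dots\ge\xi^n_n$ be the eigenvalues of its upper left $n\times n$ minor.

For exponential weights, $\lambda^n$ is distributed as the spectrum of the Laguerre Unitary Ensemble [Jo, Do]. Letting $M\to\infty$, Doumerc [Do] represented all the GUE eigenvalues by multi-path Brownian passage times; for the joint law in $n$, see Baryshnikov [Ba]. By the invariance principle of [GW, Do], for centred weights of variance one and fixed $N$,
$$\big(\lambda^n_k/\sqrt M\big)_{k\le n\le N}\ \xrightarrow[M\to\infty]{d}\ (\xi^n_k)_{k\le n\le N}.\tag{1}$$

What remains of (1) when $N$ grows with $M$? At the edge, that is for fixed $k$, the GUE behaviour persists for $M\ge N^{7/3+\varepsilon}$ [BM, BS, MZ]. Recent preprints announce edge universality for comparable $M$ and $N$; see [DZ, Remark 1.6].

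The bulk is more sensitive. A family of $N/2$ paths changes rows about $N^2/4$ times, and each change produces an error of order one in the Brownian approximation. The spacing $\lambda^N_k-\lambda^N_{k+1}$ is only of order $\sqrt{M/N}$. Strong approximation therefore reaches the spacings when $M\ge N^{5+\varepsilon}$, and we know of no earlier result for general weights beyond this range.

Here we reach $M\ge N^{1+\varepsilon}$, for weights with a bounded density and all moments. We show that the spacings have the sine-process statistics of GUE at all but $N^{1-c}$ of the levels $n\le N$ (Theorem 3.2). The range is optimal up to the factor $N^\varepsilon$. The statistics are averaged over $k$, and we do not obtain them at a prescribed level.

Section 2 states the transfer theorem on which the result rests. Section 3 derives its consequences for the spacings. The proof of the transfer theorem occupies Section 4.

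## 2 The transfer theorem

**Hypothesis 2.1.** The weights have a bounded density, variance one, and finite moments of all orders.

**Theorem 2.2.** *Assume Hypothesis 2.1 and $\mathbb Ew=0$. Let $0<\varepsilon<1$ and $N^{1+\varepsilon}\le M\le N^6$. There are deterministic $\eta=o(\sqrt{M/N})$ and $d_0=o(N)$ such that the array*
$$\tilde\lambda^n_k=\frac{\lambda^n_k+\eta\,(2d_0+n+1-2k)}{\sqrt{M-2d_0}},\qquad k\le n\le N,$$
*has the following property. If $\mathcal A_N$ are Borel sets of arrays with*
$$\mathbb P\big(\operatorname{dist}_\infty(\xi,\mathcal A_N)\le N^{-7}\big)\le\exp\big(-N^{2-\varepsilon/5000}\big),\tag{2}$$
*then $\mathbb P(\tilde\lambda\in\mathcal A_N)\to0$ as $N\to\infty$.*

**Remark 2.3.** The relative entropy of the weights with respect to exponential ones is in general at least of order $NM$. The theorem says that the passage times feel only $o(N^2)$ of it.

The proof, postponed to Section 4, has three steps.

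1. The optimal paths never crowd too many row changes into a short time. This is an almost Lipschitz estimate, which we obtain from an elliptic equation satisfied by their scaling limits.
2. Taking all pairs $(n,k)$ together, all but $o(N^2)$ of the places where a row is changed are pronounced local maxima of a random walk.
3. We deform a Brownian environment so that it reproduces the heights of these maxima, and we repair the other places one by one. This costs $o(N^2)$ in entropy and reproduces every $H^n_k$ up to a deterministic shift.

The passage from small entropy to universal spacings goes back, for random matrices, to [ESY]. The variational argument of Section 4.2 follows the pattern of [CKP]; see [Sj] for increasing subsequences. Relatives of the stationary measure used there appear in [KLO, BL]. The regularity argument adapts the method of Ishii and Lions [IL]. The geometry of optimal families of paths is studied in [BGHH].

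## 3 Consequences for the spacings

Fix $r\ge1$ and a compactly supported Lipschitz function $\Phi$ on $\mathbb R^{1+r}$. For a finite sequence $x$, set
$$F_n(x)=\frac1n\sum_k\Phi\Big(\frac kn,\ \sqrt n\,(x_k-x_{k+1}),\dots,\sqrt n\,(x_{k+r-1}-x_{k+r})\Big).$$
The convergence of the GUE kernel to the sine kernel [AGZ] gives the classical limit
$$\mathbb EF_n(\xi^n)\longrightarrow\mathcal S(\Phi)=\int_0^1\mathbb E\,\Phi\Big(u,\frac{s_1}{\varrho(u)},\dots,\frac{s_r}{\varrho(u)}\Big)du .$$
Here $\varrho(u)$ is the density of the semicircle law on $[-2,2]$ at its $u$-quantile. The $s_i$ are the spacings following a typical point of the sine process of intensity one.

### 3.1 The GUE minors

**Proposition 3.1.** *For $\delta>0$ there is $c'>0$ such that, for all large $a$ and all $N$,*
$$\mathbb P\big(\#\{n\le N:|F_n(\xi^n)-\mathcal S(\Phi)|>\delta\}\ge a\big)\le2^Ne^{-c'a^2}.$$

*Proof.* The sequence $(\xi^n)$ is a Markov chain. Given $\xi^n=z$, the level $\xi^{n-1}$ has density $(n-1)!\,\Delta(x)/\Delta(z)$ on the sequences $x$ interlacing $z$, where $\Delta$ is the Vandermonde determinant [Ba]. Let $\Lambda_nf=\mathbb E(f(\xi^{n-1})\mid\xi^n)$, a contraction between $L^2$ spaces. Let $E_n=\{|F_n-\mathcal S(\Phi)|>\delta\}$. We claim that for large $n$
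$$\|\mathbf 1_{E_n}\Lambda_n\|\le e^{-4c'n}.\tag{3}$$
By the Markov property, the probability that $E_n$ occurs for every $n$ in a given set is at most the product of these norms. Among $a$ bad levels, at least $a/2$ have $n\ge a/2$. So (3) suffices.

Let $(h_i)$ be the orthonormal Hermite polynomials. The functions
$$\Psi_A(x)=\det(h_i(x_j))_{i\in A}\big/\det(h_i(x_j))_{0\le i<n},\qquad |A|=n,$$
form an orthonormal basis for the law of $\xi^n$. Weighting this law by $\Psi_A^2$ gives the determinantal process $\mathbb P_A$ of the projection onto $\operatorname{span}(h_i:i\in A)$.

Since $h_i'=\sqrt i\,h_{i-1}$, integrating the determinant gives, for $A\subset\{1,2,\dots\}$ with $|A|=n-1$,
$$\Lambda_n\Psi_{A-1}=\pm s_A\Psi_{A\cup\{0\}},\qquad s_A^2=\frac{(n-1)!}{\prod_{i\in A}i}=\prod_{i<n,\ i\notin A}\frac in\ \prod_{i\ge n,\ i\in A}\frac ni .$$
For $p\ge2$,
$$\sum_As_A^{2p}\le\prod_{i<n}\big(1+(i/n)^p\big)\prod_{i\ge n}\big(1+(n/i)^p\big)\le e^{1+3n/p}.$$
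Hence at most $e^{1+5n/p}$ sets satisfy $s_A\ge e^{-n/p^2}$. If $A$ has $u$ elements $\ge n$, then $s_A^2\le e^{-u^2/2n}$. These sets therefore have $u\le2n/p$.

Adding a point to a configuration changes $F_n$ by at most $C/n$. Determinantal processes with nested projections can be coupled so that one contains the other [Ly]. So for the above sets, the mean of $F_n$ under $\mathbb P_{A\cup\{0\}}$ is within $C/p$ of $\mathbb EF_n(\xi^n)$.

By [PP, Theorem 3.5], a $1$-Lipschitz function of such a process with $n$ points deviates from its mean by $x$ with probability at most $5\exp(-x^2/(16(x+2n)))$. Thus $\mathbb P_{A\cup\{0\}}(E_n)\le5e^{-c''n}$ for large $p$ and $n$, with $c''$ independent of $p$. Using the Hilbert–Schmidt norm for these sets and the operator norm for the others, we get
$$\|\mathbf 1_{E_n}\Lambda_n\|\le\big(5e^{1+5n/p-c''n}\big)^{1/2}+e^{-n/p^2}.$$
A large fixed $p$ gives (3). ∎

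### 3.2 General weights

**Theorem 3.2.** *Assume Hypothesis 2.1. Let $0<\varepsilon<1$, $M\ge N^{1+\varepsilon}$ and $c=\varepsilon/20000$. For every $\Phi$ as above and every $\delta>0$, with probability tending to one as $N\to\infty$,*
$$\big|F_n(\lambda^n/\sqrt M)-\mathcal S(\Phi)\big|\le\delta\quad\text{for all but at most }N^{1-c}\text{ values of }n\le N.$$

*Proof.* Adding a constant $b$ to the weights adds $2b$ to each spacing. This is negligible on the scale $\sqrt{M/n}$, so we may assume $\mathbb Ew=0$.

Suppose $M\le N^6$. Let $\mathcal A_N$ be the set of arrays having more than $N^{1-c}$ levels with $|F_n-\mathcal S(\Phi)|>\delta/2$. Proposition 3.1, applied with $\delta/4$, gives (2). The rescaled spacings of $\tilde\lambda$ and of $\lambda/\sqrt M$ differ by a shift $o(1)$ and a factor $1+o(1)$. So Theorem 2.2 gives the result.

Suppose $M>N^6$. Formula (4) and Lemma 4.1 below couple $\lambda$ with $\sqrt M\xi$ up to an error $O(N^2M^{1/20})=o(\sqrt{M/N})$. Proposition 3.1 then applies directly. ∎

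The first line of this proof also shows that $M/N\to\infty$ is necessary: otherwise the mean of the weights is visible in the spacings. It would be interesting to treat the single level $n=N$, and weights without a density. Our method gives neither.

## 4 Proofs

We now prove Theorem 2.2. Set
$$\ell=M/N,\quad\gamma=10^{-7}\varepsilon,\quad K=\lceil N^\gamma\rceil,\quad\eta=K^4,\quad d_0=\lceil N\ell^{-1/80}\rceil,\quad n_0=N^2K^{40}\ell^{-1/4000}.$$
Note that $K^{10}n_0=o(N^{2-\varepsilon/5000})$. We write w.o.p. for "with probability $1-O(N^{-D})$ for every $D$". In particular, w.o.p. all the weights we use satisfy $|w|\le K$, and their partial sums oscillate by less than $K\sqrt m/10$ over any $m$ steps.

### 4.1 Configurations

Number the $k$ paths from the top. The $b$-th jump of path $a$ goes from row $j$ to row $j+1$, where $j=j(a,b)=k+b-a$. We say that it uses *bond* $j$.

The columns $t(a,b)$ of these jumps form a *tableau* on $\mathcal R=[1,k]\times[1,n-k]$: they increase strictly in $a$ and weakly in $b$. With $S_j(m)=\sum_{i\le m}w_{i,j}$ and $D_j(m)=S_j(m)-S_{j+1}(m-1)$,
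$$H^n_k=\sum_{j=n-k+1}^nS_j(M)+\max_t\sum_{x\in\mathcal R}D_{j(x)}(t(x)).$$

A *configuration* is a map $t:\mathcal R\to[0,M]$, weakly increasing in both variables. For continuous $f_1,\dots,f_N$ vanishing at $0$, put $D^f_j=f_j-f_{j+1}$ and
$$f[t]=\sum_{x\in\mathcal R}D^f_{j(x)}(t(x)),\qquad H^n_k(f)=\sum_{j=n-k+1}^nf_j(M)+\max_tf[t].$$
For independent Brownian motions $B$ this is the functional of [Do], and the array $\lambda(B)$ has the law of $\sqrt M\xi$.

The *word* of nonnegative weights $\bar w$ is the function $f$ such that $f_j$ increases linearly by $\bar w_{m,j}$ on $m-1+[\frac{j-1}N,\frac jN]$ and is constant elsewhere. Its passage times equal those of $\bar w$, since both are Greene's invariants [Do, DNV]. We call $m-1+j/N$ the *peak* of $(j,m)$.

From now on $f$ is the word of $w+K$. Then $D^f_j=D_j(m)+K$ at the peak of $(j,m)$, and
$$\max_{\text{configurations}}f[t]=\max_{\text{tableaux}}\sum_xD_{j(x)}(t(x))+Kk(n-k).\tag{4}$$
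Of course (4) holds with $K$ replaced by any bound on $|w|$. We fix one optimal tableau for each $(n,k)$.

**Lemma 4.1.** *Let $\beta>0$ and $n\le M$. The walk $(S_j(m))_{m\le n}$ can be coupled with a Brownian motion $B$ so that $S_j(n)$ is a function of $B(n)$ and, with probability $1-O(M^{-D})$ for every $D$, $|S_j(m)-B(s)|\le M^\beta$ whenever $|m-s|\le1$.*

*Proof.* Fix a large $A$ and let $m\ge M^\beta/3$. By the Edgeworth expansion for densities [Pe, Chapter VII], the density of $S_j(m)/\sqrt m$ on $|x|\le A\sqrt{\log M}$ is the Gaussian one times $1+O(m^{-1/2}\log^2M)$. The mass outside this interval is $O(M^{-A^2/3})$.

Use the dyadic scheme of [KMT]. Take for $S_j(n)$ the quantile transform of $B(n)$. Given the walk at the ends of an interval of length at least $M^\beta$, take for its value at the middle the conditional quantile transform of the midpoint displacement of $B$.

By the density estimate, the two displacements differ by $O(\log^2M)$, except with probability $O(M^{-D})$. There are $O(\log M)$ generations. On the remaining intervals both paths oscillate by less than $M^{2\beta/3}$, with the same probability. ∎

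We use this lemma with $M^\beta\le K$. Applied to whole rows, it gives $|D^f_j-D^B_j|\le4K$ w.o.p. By (4), each optimal tableau, placed at the peaks, is then a configuration $t$ which is *almost optimal*:
$$B[t']\le B[t]+8K\,\#\{x:t'(x)\ne t(x)\}\quad\text{for every configuration }t'.\tag{5}$$

### 4.2 The Brownian energy

Let $(B_j)_{j\in\mathbb Z}$ be independent two-sided Brownian motions. A *height function* is an integer-valued $h(j,s)$, right-continuous and nondecreasing in $s$, with $h(j-1,s)-h(j,s)\in\{0,1\}$. This difference tells whether row $j$ is occupied, and each unit increase of $h(j,\cdot)$ is a jump.

The *weight* of $h$ in a region is $\sum_j\int(h(j-1,s)-h(j,s))\,dB_j(s)$, taken over that region. Thus $h\vee u$ and $h\wedge u$ together weigh as much as $h$ and $u$.

Comparing a Brownian motion with its embedded walk of step $\mu/2$ gives
$$\mathbb E\sup\sum_i\big(|B(s_i')-B(s_i)|-\mu\big)\le CT/\mu,\tag{6}$$
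where the supremum is over families of disjoint intervals $[s_i,s'_i]\subset[0,T]$.

**Lemma 4.2.** *Let $2\le k\le L-2$, and consider $k$ paths on a ring of $L$ rows, that is, height functions with $h(j+L,\cdot)=h(j,\cdot)-k$. Let $\Pi_T$ be the maximum on $[0,T]$ of the weight minus $\mu$ times the number of jumps. Then*
$$\lim_T\mathbb E\Pi_T/T=\inf_T\mathbb E\Pi_T/T=k(L-k)/(L\mu).$$

*Proof.* The first equality is subadditivity. By scaling, take $\mu=1$.

For $q=e^{-\beta}$ and $k$-subsets $I$ of $\mathbb Z/L\mathbb Z$, consider
$$d\Delta_I=\Delta_I\circ\sum_{j\in I}dB_j+q\,\Sigma\Delta_I\,ds.$$
Here $\Sigma\Delta_I$ is the sum of the $\Delta_J$ for which $J$ is obtained by moving one element of $I$ down one step. These are the equations of the Plücker coordinates under a linear flow of $\mathbb R^L$, and $\Sigma$ is the vector field of the cyclic shift with sign $(-1)^{k-1}$. They define a non-exploding diffusion on the positive Grassmannian. Its generator is $\frac12\sum\partial_j^2+q\Sigma$, where $\partial_j\Delta_I=\mathbf 1_{j\in I}\Delta_I$.

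Put $\Delta_i=\Delta_{\{i+1,\dots,i+k\}}$, $W_i=\Sigma\Delta_i/\Delta_i$ and $W=\sum_iW_i$. Then $\partial_jW=W_j-W_{j-1}$ and $\partial_j^2W=W_j+W_{j-1}$. Use the three-term Plücker relation for the indices $i-1,i,i+1,i+k$, with $\{i+2,\dots,i+k-1\}$ fixed. Summed over $i$, it gives $\sum\Sigma^2\Delta_i/\Delta_i=\sum W_{i-1}W_i$. Hence
$$\Sigma W=-\tfrac12\sum_j(W_j-W_{j-1})^2.$$

Let $\mathrm{vol}$ be the volume form induced by Lebesgue measure on $k\times L$ matrices divided by $\prod\Delta_i$. For this form, $\operatorname{div}\partial_j=0$ and $\operatorname{div}\Sigma=-W$. Therefore
$$\tfrac12\sum_j\partial_j^2e^{-qW}=q\operatorname{div}(e^{-qW}\Sigma).$$
By [MR, Theorem 4.6 and Section 6.3], there are coordinates $y\in\mathbb R^{k\times(L-k)}$ in which $\mathrm{vol}$ is a multiple of Lebesgue measure and
$$W=e^{y_{1,1}}+e^{-y_{k,L-k}}+\sum e^{y_{a+1,b}-y_{a,b}}+\sum e^{y_{a,b+1}-y_{a,b}}.$$
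The substitution $y=\beta y'$ gives $\mathcal Z(\beta)=\int e^{-qW}\mathrm{vol}\sim C\beta^{k(L-k)}$ as $\beta\to\infty$. So $e^{-qW}\mathrm{vol}/\mathcal Z$ is an invariant probability. Under it, $\log\Delta_i$ grows at the mean rate
$$\chi(\beta)=\mathbb E(qW)/L=(\log\mathcal Z)'(\beta)/L.$$

The fundamental solution $Z_T(I,J)$ is the integral of $q^{\#\text{jumps}}e^{\text{weight}}$ over the trajectories from $I$ to $J$. It satisfies
$$\mathbb E\log\min_{I,J}Z_T\le T\chi\le\mathbb E\log\sum_{I,J}Z_T.$$
By Brownian scaling and Laplace's method, $\beta^{-1}\mathbb E\log Z_{\beta^2T}(I,J)$ tends to the mean of the maximum $\Pi_T$ with prescribed ends $I,J$. The required domination follows from (6), since the trajectories with $m$ jumps have volume at most $(kT)^m/m!$.

Prescribing the ends changes $\Pi_T$ by at most a constant depending on $L$. Hence $\beta\chi(\beta)\to\lim\mathbb E\Pi_T/T$. By l'Hôpital's rule this limit is $k(L-k)/L$. ∎

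A sequence of *frames* consists of integers $j_0,s_0,p\ge1$ and $R\to\infty$, where $j_0,s_0$ may have any sign and $|j_0|+|s_0|+p\le R^{O(1)}$. In a frame we write
$$\hat h(y,s)=R^{-1}\big(h(j_0+Ry,\,s_0+pRs)-\text{const}\big).$$
We let $\hat B(h;Q)$ be the weight of $h$ in the region corresponding to $Q$, divided by $\sqrt pR^2$. For a profile with $\rho=-\partial_yh$ and $v=\partial_sh$, put
$$\sigma(\nabla h)=2\sqrt{v\rho(1-\rho)}=\inf_{\mu>0}\big(\rho(1-\rho)/\mu+\mu v\big).\tag{7}$$

**Lemma 4.3.** *Almost surely, the following holds for every sequence of frames and every closed square $Q$.*

*(i) If the $\hat h$ are uniformly bounded and converge a.e. to $\bar h$, then $\limsup\hat B(h;Q)\le\int_Q\sigma(\nabla\bar h)$, where $\nabla\bar h$ is the a.e. gradient.*

*(ii) If $\varphi$ is $C^1$ with $0<\rho<1$ and $v>0$ on $Q$, there are height functions $u$ such that $\hat u\to\varphi$ uniformly and $\liminf\hat B(u;Q)\ge\int_Q\sigma(\nabla\varphi)$.*

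*Proof.* By scaling, take $p=1$. Each maximum below is a supremum of Gaussian variables of variance $O(R^2)$. It is thus within $R^{3/2}$ of its mean, except with probability $2e^{-cR}$. By Borel–Cantelli, for rational parameters we may replace it by its mean in all frames at once. In particular, if $h$ has at most $JR^2$ jumps in a finite union $U$ of rectangles, (6) gives
$$\limsup|\hat B(h;U)|\le C(\mu J+|U|/\mu)\quad\text{for all }\mu>0.\tag{8}$$
Let $Y_R(\rho,v,\delta)$ be the largest weight on $\{0,\dots,R\}\times[0,R]$ of a height function within $\delta R$ of $vs-\rho j$.

*Step 1: an upper bound for $Y_R$.* Put $L=R+\lceil5\delta R\rceil$ and $k=\lceil(\rho+2\delta)R\rceil$. Extend the maximizer to the ring by
$$h(j,s)=\max\big(h(R,s)-j+R,\ h(0,s)-k\big),\qquad R\le j\le L.$$
Do the same on successive time intervals of length $R$, raising the function by $\lceil(v+2\delta)R\rceil$ each time. By (6), the added rows contribute $O(\delta R^2)$ per interval in mean. Lemma 4.2 gives
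$$\limsup R^{-2}\mathbb EY_R\le\rho(1-\rho)/\mu+\mu v+O_{\mu,v}(\delta).$$

*Step 2: proof of (i).* The function $\bar h$ is monotone in each variable, hence differentiable a.e. [CC]. Fix $\theta>0$. By monotonicity, Step 1 and (7), almost every point is the centre of arbitrarily small squares $Q'$ with
$$\limsup\hat B(h;Q')\le\int_{Q'}(\sigma(\nabla\bar h)+\theta).$$
By Vitali's theorem, finitely many disjoint such squares cover $Q$ up to an area $\theta$. By (8), the rest contributes $O(\sqrt\theta)$.

*Step 3: a lower bound for $Y_R$.* Let $0<\rho<1$, $v>0$ and $\mu^2=\rho(1-\rho)/v$. Take the maximizer $h$ of Lemma 4.2 with $L=T=R$ and $k=\lfloor\rho R\rfloor$, normalized by $h(0,0)=0$. By (6) it has $O(R^2)$ jumps. Along a subsequence, $\hat h\to\bar h$ a.e. and the number of jumps divided by $R^2$ tends to some $J\ge\int\bar v$. Here $(\bar\rho,\bar v)$ are the slopes of $\bar h$. By Lemma 4.2, (i) and (7),
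$$\frac{\rho(1-\rho)}\mu\le\int\sigma(\nabla\bar h)-\mu J\le\int\frac{\bar\rho(1-\bar\rho)}\mu-\mu\Big(J-\int\bar v\Big).$$
Since $\int\bar\rho=\rho$, equality holds throughout. So $\bar\rho=\rho$, $\bar v=v$ and $J=v$. Hence $\hat h\to vs-\rho y$ uniformly, and $\liminf R^{-2}\mathbb EY_R\ge2\sqrt{v\rho(1-\rho)}$ for every $\delta>0$.

*Step 4: proof of (ii).* Cut $Q$ into squares $Q'$ so small that $\nabla\varphi$ is within $\delta$ of a rational slope on each of them. On $Q'$, take the corresponding maximizer of $Y$. Replace it by its median with the two functions $\lfloor R(\varphi\pm c\operatorname{dist}(\cdot,\partial Q'))\rfloor$, which are height functions when $c=c(\varphi)$ is small.

The pieces now match along the boundaries. They have been changed on a total area $O(\delta)$, which costs $O(\sqrt\delta)$ by (8). Let $\delta\to0$ slowly. ∎

### 4.3 Regularity of almost optimal configurations

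Set $\tau(d)=K^{-5}\ell\,(d/M)^{39/40}$. Note that $\tau(d_0)\ge K^{-5}\ell^{1/80}$.

**Proposition 4.4.** *Almost surely, for large $N$, every configuration satisfying (5) has the following property. Let $x\in\mathcal R$ and $d=\min(t(x),M-t(x))\ge d_0$. If $y\ge x$ or $y\le x$, and $|t(y)-t(x)|\le\tau(d)$, then $|y-x|_1<K$.*

We argue by contradiction along a sequence $N\to\infty$, passing to subsequences freely. The Brownian model is invariant in law under transposition of $\mathcal R$. It is also invariant under a half-turn of $\mathcal R$ combined with time reversal.

Extend $t$ to $\mathbb Z^2$ by $-\infty$ where $\min(a,b)\le0$, and by $+\infty$ elsewhere outside $\mathcal R$. The relation
$$t(a,b)\le s\iff h(k+b-a,s)\ge a$$
defines a height function, and changes of $B[t]$ are changes of its weight.

Likewise, a smooth $\psi(a,b)$ with $\psi_a,\psi_b>0$ defines a profile $\varphi$ by $\varphi(b-a,\psi(a,b))=a$. Its slopes are $\rho=\psi_b/(\psi_a+\psi_b)$ and $v=1/(\psi_a+\psi_b)$. Thus
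$$\sigma(\nabla\varphi)\,dy\,ds=2\sqrt{\mathfrak m}\,da\,db,\qquad\mathfrak m=\frac{\psi_a\psi_b}{\psi_a+\psi_b}.$$
Differentiating $\sqrt{\mathfrak m}$ twice with respect to $\nabla\psi$, we find the positive definite matrix
$$A=-4\mathfrak m^{3/2}D^2\sqrt{\mathfrak m}=\big(\rho^2,(1-\rho)^2\big)^{\otimes2}+4\rho(1-\rho)\,(-\rho,1-\rho)^{\otimes2}.$$
Put $\mathcal L\psi=\operatorname{Tr}(AD^2\psi)$. Computing the first variation in both systems of coordinates shows that $\operatorname{div}(\nabla\sigma(\nabla\varphi))$ has the sign of $\mathcal L\psi$.

In a frame centred at a cell $x_0$, write $\hat t(\zeta)=(t(x_0+R\zeta)-s_0)/(pR)$. Let $t_*(\zeta)$ and $t^*(\zeta)$ be the lower and upper limits of $\hat t(\zeta')$ as $N\to\infty$ and $\zeta'\to\zeta$.

**Lemma 4.5.** *Assume (5) and $p\ge K^3$. Let $\psi$ be smooth with $\psi_a,\psi_b>0$. If $s_0+pR\le M$ and $\psi$ touches $t_*$ from below at a point where $|t_*|<1$, then $\mathcal L\psi\le0$ there. If $s_0\ge pR$ and $\psi$ touches $t^*$ from above at a point where $|t^*|<1$, then $\mathcal L\psi\ge0$ there.*

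*Proof.* By symmetry, we treat the first case. Suppose $\mathcal L\psi>0$. We may assume that the contact is strict.

Take a small square $Q$ around the corresponding point $(y,s)$, on which $\operatorname{div}(\nabla\sigma(\nabla\varphi))>0$. Then $\hat h\le\varphi+o(1)$ on $Q$, and $\hat h\le\varphi-2\delta$ near $\partial Q$ for some $\delta>0$. Let $u$ be given by Lemma 4.3 (ii) for $\varphi-\delta$.

Replacing $h$ by $h\wedge u$ delays $O(R^2)$ jumps and gives a configuration. Since $K=o(\sqrt p)$, (5) yields $\hat B(h\wedge u;Q)\le\hat B(h;Q)+o(1)$. Equivalently,
$$\hat B(h\vee u;Q)\ge\hat B(u;Q)-o(1).$$
Along a subsequence, $\hat h\vee\hat u$ converges a.e. to some $\bar h$. Lemma 4.3 gives $\int_Q\sigma(\nabla\bar h)\ge\int_Q\sigma(\nabla\varphi)$.

The function $\bar h-\varphi+\delta$ is nonnegative and vanishes near $\partial Q$. By monotonicity, it is positive on an open set just after the contact point. The singular part of its derivative is a positive measure in the $s$ direction, and $\sigma$ is concave and increasing in $v$. Therefore
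$$\int_Q\sigma(\nabla\bar h)-\int_Q\sigma(\nabla\varphi)\le-\int_Q(\bar h-\varphi+\delta)\operatorname{div}(\nabla\sigma(\nabla\varphi))<0,$$
a contradiction. ∎

Our test functions are powers of
$$\omega(a,b)=(ab)^\gamma(\sqrt a+\sqrt b)^2.$$
On $\mathcal R$ we have $a+b\le\omega\le2K^2(a+b)$. The next lemma deals with paths that are too sparse to be seen by the height function.

**Lemma 4.6.** *Assume (5). Let $\psi=c_N\omega^\beta$ with $\beta\in\{1,40\}$, and let $o+z\in\mathcal R$ with $z\ge(1,1)$. Suppose that $R=|z|_1$ exceeds a fixed positive power of $N$, that $\psi(z)/R\ge K^3$, and that $t(o+z)+\psi(2z)\le M$. If $z$ minimizes $t(o+\cdot)-\psi$ over $(1,1)\le z'\le2z$, then $z_1/z_2$ stays away from $0$ and $\infty$.*

*Proof.* By symmetry, suppose $z_1/z_2\to0$. Put $p=\psi(z)/R$, and measure time from $t(o+z)$ in units of $pR$. At the cell $o+(\alpha_1z_1,\alpha_2z_2)$ we then have
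$$\hat t\ge\alpha_1^{\beta\gamma}\alpha_2^\kappa-1-o(1),\qquad\kappa=\beta(1+\gamma)>1.$$
Let $L(\alpha_2)=\delta+\kappa(\alpha_2-1)$. By strict convexity, we can fix $\theta>0$ and then $\delta>0$ so that $\hat t\ge L+\delta$ in two cases:

- when $\alpha_1\ge1-\theta$ and $\alpha_2\in\{\frac12,\frac32\}$;
- when $\alpha_1\ge1+\theta$ and $\alpha_2\in[\frac12,\frac32]$.

Consider the block $|\alpha_1-1|<\theta$, $\alpha_2\in[\frac12,\frac32]$. It consists of $m$ paths, with $1\le m=o(R)$. At least half of them have $\hat t\le0=L(1)-\delta$ at $\alpha_2=1$.

We use two consequences of the GUE representation and of Gaussian concentration, valid in all frames. Let $r\asymp R$ and $T=O(pR)$. A path making $r$ jumps in time $T$ weighs at most $2\sqrt{rT}+o(\sqrt pR)$. And $m=o(R)$ paths, starting and ending on consecutive rows, can together weigh $m(2\sqrt{rT}-o(\sqrt pR))$.

Cut $[\frac12,\frac32]$ into a fixed number, larger than $\kappa/\delta$, of equal pieces. On each piece, take the optimal family of $m$ paths in the time interval given by $L$. Concatenating them gives a configuration $u\le L+\delta$ on the block. With $T=\kappa pR$, its weight is at least $m(2\sqrt{z_2T}-o(\sqrt pR))$.

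Each path of $t\wedge u$ weighs at most $\sqrt{2z_2T_1}+\sqrt{2z_2(T-T_1)}+o(\sqrt pR)$, where $T_1$ is the time taken by its first half. For at least half of the paths, $T_1\le(\frac12-\frac\delta\kappa)T$. Hence
$$B[t\vee u]-B[t]=B[u]-B[t\wedge u]\ge c\,m\sqrt pR.$$
By the choice of $\theta$ and $\delta$, $t\vee u$ is a configuration. It differs from $t$ in $O(mR)$ cells, which contradicts (5). ∎

*Proof of Proposition 4.4. Step 1: the corner.* Let $\psi=M\big(\omega/(8NK^2)\big)^{40}$. We claim that
$$t\ge\psi-d_0\quad\text{on }\mathcal R.\tag{9}$$
Otherwise, let $z$ minimize $t-\psi$, so that $\psi(z)>d_0+t(z)$. Then $R=|z|_1\ge N^{1/2}$ and
$$p=\psi(z)/R\ge d_0^{39/40}M^{1/40}/(8NK^2)\ge K^3.$$
By Lemma 4.6, $z/R$ tends to a point of the open quadrant. In the frame centred at $(z,t(z))$, a positive multiple of $\omega^{40}$, shifted by a constant, touches $t_*$ from below. By Lemma 4.5, it suffices to check that $\mathcal L(\omega^{40})>0$.

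Let $l=\log\omega$, and compute $\mathfrak m$ from $\nabla l$. Then
$$A(\nabla l,\nabla l)=\mathfrak m^2,\qquad A_{aa}\le4(\mathfrak m/l_a)^3,\qquad A_{bb}\le4(\mathfrak m/l_b)^3.$$
Since $l$ is convex in $(\log a,\log b)$, we have $D^2l\ge-\operatorname{diag}(l_a/a,l_b/b)$. Moreover $al_a^2$ and $bl_b^2$ are at least $(\sqrt a+\sqrt b)^{-2}$, and $\mathfrak m\le(1+\gamma)/\max(a,b)$. Hence
$$\operatorname{Tr}(AD^2l)\ge-8\mathfrak m^3(\sqrt a+\sqrt b)^2\ge-32(1+\gamma)\mathfrak m^2>-40A(\nabla l,\nabla l).$$
This proves (9).

*Step 2: doubling the variables.* Let $s=t(x)$ and $\tau=\tau(d)$. Consider the pairs $x'\le y'$ whose times lie in $[s-d/2,s+d/2]$, and write $z=y'-x'+(1,1)$. By (9), or by its time reversal,
$$\tau\omega(z)\le9\tau NK^2(d/M)^{1/40}=9d/K^3.$$
We claim that for all such pairs
$$t(y')-t(x')+K^{-1}|t(x')-s|-\tau\omega(z)\ge-\tau K.\tag{10}$$
Taking $x'=x$ and $y'=y$ then gives $|y-x|_1+2\le\omega(z)\le K+1$, as required. The case $y\le x$ is symmetric.

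Suppose (10) fails, and take a minimizing pair. Both its times are within $o(d)$ of $s$. Also $\omega(z)>K$, so $R=|z|_1\ge K^{1/2}$, and $p=\tau\omega(z)/R\ge K^3$. Times outside the window are at a distance much larger than $pR$, so the restriction to the window plays no role at this scale.

Lemma 4.6, applied with $o=x'-(1,1)$, shows that $z/R$ tends to a point $z^*$ of the open quadrant. Let $t^*$ be the upper limit in the frame at $(x',t(x'))$, and $t_*$ the lower limit in the frame at $(y',t(y'))$. With $\hat\omega=\omega/\omega(z^*)$, minimality gives, near the origin,
$$t_*(\zeta')-t^*(\zeta)\ge\hat\omega(z^*+\zeta'-\zeta)-\hat\omega(z^*),\qquad t_*(0)=t^*(0)=0.$$

Truncate both functions at $\pm1$ and apply the theorem of sums [CIL, Theorem 3.2]. For each $\delta>0$, it gives limiting second-order jets $(\nabla\hat\omega(z^*),X_1)$ above $t^*$ and $(\nabla\hat\omega(z^*),X_2)$ below $t_*$, such that
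$$X_1(e,e)-X_2(e',e')\le-D^2\hat\omega(z^*)(e-e',e-e')+\delta(|e|^2+|e'|^2).$$
Lemma 4.5 gives $\operatorname{Tr}A(X_1-X_2)\ge0$.

Write $A=e_1^{\otimes2}+e_2^{\otimes2}$, with $e_1\ne0$ parallel to $z^*$. Add the inequalities for $(e,e')=(e_1,-e_1)$ and $(e_2,e_2)$, and let $\delta\to0$. We obtain $D^2\hat\omega(z^*)(z^*,z^*)\le0$. This is false, since $\omega$ is homogeneous of degree $1+2\gamma$. ∎

### 4.4 Counting the jumps

Put $\tau_2=\lceil\ell^{19/20}\rceil$. A point $(j,m)$ with $d_0<m\le M-d_0$ is called:

- *used* if one of the optimal tableaux has a jump on bond $j$ in column $m$;
- *central* if $\min(m,M-m)\ge M\ell^{-1/100}$;
- *prominent* if it is central and $D_j(m)\ge D_j(m')$ for all $|m'-m|\le\tau_2$.

**Proposition 4.7.** *With probability tending to one, at most $n_0$ used points are not prominent, and no column contains $K^2$ consecutive used points.*

We need two lemmas.

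**Lemma 4.8.** *Consider Brownian configurations on $[1,K]^2$ with times in $[0,1]$. The constraint $t(1,1)=t(2,1)=0$ lowers the maximum by less than $x$ with probability at most $CK^{14}x^2+Ce^{-K}$. The same holds for $t(1,1)=t(1,2)=0$.*

*Proof.* The two cases are symmetric. Reverse time and rows. Let $T(I)$ be the passage time from the rows $1,\dots,|I|$ to the set of rows $I$. Its values on intervals are the $H^n_k(B)$, so they define an array $\xi$ of GUE minors. Put
$$q(u,v,y)=T([u+1,v])-T([u,v]\setminus\{y\}),\qquad\pi(u,v)=\xi^v_{v-u}-\xi^{v-1}_{v-u}\ge0.$$
The loss in the statement is $q(K,2K,K+2)$.

By the Lindström–Gessel–Viennot formula, the $T(I)$ are zero-temperature limits of logarithms of flag minors. For $u<y<v$, the three-term Plücker relation therefore gives
$$T(Uy)+T(Uuv)=\max\big(T(Uu)+T(Uyv),\ T(Uv)+T(Uuy)\big),$$
where $Uy=U\cup\{y\}$, and so on. With $U=[u+1,v-1]\setminus\{y\}$, this reads
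$$q(u,v,y)=\min\big(q(u,v-1,y),\ q(u+1,v,y)+\pi(u,v)\big).$$
Also $q(y,v,y)=0$ and $q(u,y,y)=\sum_{u'=u}^{y-1}\pi(u',y)$. So the loss equals $\pi(K,v)+\pi(K+1,v')$ for some $v,v'\le2K$.

The array has density proportional to $\Delta(\xi^{2K})e^{-|\xi^{2K}|^2/2}$ on the cone of interlacing arrays. Translate it by $K^{-6}(3(n-2k)+\zeta^n_k)$, where $|\zeta|_\infty\le1$. This vector lies in the cone, so the translation preserves the cone and increases $\Delta$. On the event $|\xi^{2K}|\le K^2$, which has probability $1-O(e^{-K})$, the Gaussian factor loses at most a constant.

Varying $\zeta$ yields at least $cK^{-12}x^{-2}$ disjoint translates of the set where two given $\pi$'s are less than $x$. Sum over $v$ and $v'$. ∎

Now maximize $\sum D_{j+b-a}(u(a,b))$ over the tableaux $u$ on $[1,K]^2$ with entries in $[m,m+h]$. Let $A_h(j,m)$ be the event that some maximizer has $u(1,1)=m$. Let $A'_h(j,m)$ be the event that some maximizer has both $u(1,1)=m$ and $\min(u(1,2),u(2,1))\le m+\tau_2$.

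**Lemma 4.9.** *Let $K^{10}\le\tau\le M$ be an integer. Some $h\in[\tau/2,\tau]$ satisfies $\mathbb P(A_h)\le K^4\tau^{-1/2}$. If $\tau\ge4\tau_2$, some $h\in[\tau/2,\tau]$ satisfies $\mathbb P(A'_h)\le K^{24}\tau_2^{1/2}/\tau$.*

*Proof.* Let $G(m)$ be the maximum for entries in $[m,\tau]$, and let $A(m)=A_{\tau-m}(j,m)$. The function $G$ is nonincreasing. Moving the first jump back by one column shows that
$$G(m-1)-G(m)\ge\mathbf 1_{A(m)}(w_{m-1,j+1}-w_{m,j})^+.$$
The event $A(m)$ involves only the columns after $m$ and the rows above $j$ in column $m$. So the two factors are independent.

Replacing $u(a,b)$ by $\max(u(a,b),m_1+a-1)$ shows that $G(0)-G(m_1)\le K^3\sqrt{m_1}$ w.o.p., for $K\le m_1\le\tau/2$. Let $E$ be an event determined by the columns after $m_1$ and by independent randomness. Summing over $m$, we get
$$\sum_{m=1}^{m_1}\mathbb P(A(m)\cap E)\le CK^3\sqrt{m_1}\,\mathbb P(E)+O(N^{-D}).\tag{11}$$
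The first claim follows with $m_1=\lfloor\tau/2\rfloor$ and $E$ the sure event.

For the second claim, take $m_1=2\tau_2$, and couple the columns after $m_1$ with Brownian motions. Suppose that $A'_{\tau-m}(j,m)$ holds for some $m\le\tau_2$, with maximizer $u$. Then $u\vee m_1$ has two jumps at the initial time $m_1$. Conversely, any configuration on $[m_1,\tau]$ becomes a tableau after each entry is moved by at most $2K$.

So w.o.p. one of the two losses of Lemma 4.8 on $[m_1,\tau]$ is at most $CK^3\sqrt{\tau_2}$. This event $E$ has probability at most $CK^{20}\tau_2/\tau$. Apply (11) and average over $m\le\tau_2$. ∎

*Proof of Proposition 4.7.* Work on the event of Proposition 4.4. Let $\tau=\lfloor\tau(\min(m-1,M-m))\rfloor-1$ and $h\in[\tau/2,\tau]$. Suppose that $(j,m)$ is used by the cell $x$ of an optimal tableau $t$. Place a maximizer $u$ of the square problem with its first cell at $x$.

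The cells $y\ge x$ outside this square have $t(y)>m+h$. Hence $t\vee u$ is a tableau on $\mathcal R$. Also $t\wedge u$ is a tableau on the square. Together they weigh as much as $t$ and $u$, so $t\wedge u$ is a maximizer. Thus $A_h(j,m)$ holds.

Suppose also that $D_j(m')>D_j(m)$ for some $m'\in(m,m+\tau_2]$. Then one of the two successors of $x$ has an entry at most $m'$, for otherwise $t$ could be improved. Thus $A'_h(j,m)$ holds.

The same statements hold after a half-turn. The reversed events involve only the columns before $m$ and the rows up to $j$ in column $m$. They are therefore independent of the direct ones.

By Lemma 4.9, the expected number of non-central used points is at most
$$\sum_{m\text{ non-central}}NK^8/\tau\le CN^2K^{13}\ell^{-1/4000}.$$
At central points $\tau\ge K^{-6}\ell^{99/100}$. The expected number of central used points that are not prominent is thus at most
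$$\sum_{m\text{ central}}2NK^{28}\tau_2^{1/2}\tau^{-3/2}\le CN^2K^{37}\ell^{-1/100}.$$
Both bounds are $o(n_0)$.

Finally, the events $A_h(j,m)$ have probability at most $\frac12$, and they are independent for values of $j$ spaced by $2K$. This excludes $K^2$ consecutive used points w.o.p. ∎

### 4.5 Proof of Theorem 2.2

Put $T=M-2d_0$. Let $\mathbb Q$ be the law of the following environment. In the first and the last $d_0$ columns, it is the word of independent standard exponential weights. In between, its increments are those of independent Brownian motions.

Under $\mathbb Q$, the array $\lambda$ has the law of the spectra of the minors of
$$Z=\sqrt T\,X+YY^*,\tag{12}$$
where $Y$ is an independent $N\times2d_0$ standard complex Gaussian matrix. Indeed, for exponential weights whose means depend on the column, the RSK shapes have the joint law of the spectra of the Wishart minors with the same variances [DW, Theorem 3.1 and Lemma 4.1]. Put $m$ columns of mean $\sqrt{T/m}$ in the middle, subtract the common drift, and let $m\to\infty$. As in [Do], Donsker's theorem and the matrix central limit theorem give (12).

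We now build from $w$ an environment $g$ which has the same passage times up to a shift, and which is not too unlikely under $\mathbb Q$.

**Step 1: bumps.** Put $\tau_1=\lceil\ell^{17/20}\rceil$ and $\tau_0=\lceil\ell^{13/20}\rceil$. Cut $(d_0,M-d_0]$ into left-open intervals $I$ with integer ends and lengths in $[\tau_1,2\tau_1]$. Cut each $I$ into three blocks: a *ramp* of length $\tau_0$ at each end, and a *plateau* between them.

Define $\tilde g$ as follows. In the two end zones, it is the word of $|w+\eta|$. On each block of each row, apply Lemma 4.1 independently, and add the bridge of the resulting Brownian motion to the linear interpolation of the block increment of $S_j$. The bridges are independent of the block increments. W.o.p., throughout the middle zone,
$$|D^{\tilde g}_j(s)-D_j(\lceil s\rceil)|\le CK.\tag{13}$$

Let $e$ be the left end of $I$. Call $(j,I)$ *marked* if $I$ contains a central column and
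$$(S_j-S_{j+1})(e)\ge(S_j-S_{j+1})(e')-K\sqrt{\tau_1}$$
for all interval ends $e'$ with $|e'-e|\le\tau_2/2$. Call it *selected* if it is marked and neither of $(j\pm1,I)$ is marked. Call it *good* if it is selected and the maximum of $D_j$ on the plateau exceeds its maximum on the ramps by at least $\eta$. The a.s. unique maximizing point is then its *anchor*.

W.o.p. every prominent point lies in a marked pair. If this pair is good, the point is its anchor.

Marking forces two independent walks, one on each side of $I$, to stay below $CK\sqrt{\tau_1}$ for a time $\tau_2/4$. By Lemma 4.1 and the reflection principle, this has probability at most $CK^2\tau_1/\tau_2$. The markings of $(j,I)$ and $(j+1,I)$ depend in opposite monotone ways on each weight of row $j+1$. By Harris's inequality they are negatively correlated.

If the last condition for being good fails, the walk on the plateau w.o.p. stays below one of its two end values plus $2K\sqrt{\tau_0}$. This has probability at most $CK(\tau_0/\tau_1)^{1/2}$, and it is independent of the weights outside $I$. So the expected number of marked pairs that are not good is at most
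$$C\frac{NM}{\tau_1}\Big(K^4\frac{\tau_1^2}{\tau_2^2}+K^3\frac{\tau_1}{\tau_2}\sqrt{\frac{\tau_0}{\tau_1}}\Big)\le CN^2K^4\ell^{-1/20}=o(n_0).\tag{14}$$

Let $\phi_I$ equal $1$ on the plateau and $0$ outside $I$, and let it be linear on the ramps. For each selected pair, add to row $j$ the *bump* $b\phi_I$, where
$$b=\eta+\max_{\text{plateau}}D_j-\max_{\text{plateau}}D_j^{\tilde g},$$
truncated to $[0,2\eta]$. By (13), $|b-\eta|\le CK$ w.o.p. Call the result $g^0$.

**Step 2: entropy.** We claim that the relative entropy satisfies
$$\operatorname{Ent}(g^0\mid\mathbb Q)\le CNd_0\eta+C\frac{NM}{\tau_1}\frac{\eta^2}{\tau_0}\le n_0.\tag{15}$$
Each site of the end zones contributes $O(\eta)$, since the density is bounded. In the middle zone, $\tilde g$ differs from Brownian motion only through the law of the block increments. By the entropic central limit theorem [BCG], each block contributes $O(1/\tau_0)$.

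A bump changes only one coordinate: it adds $b$ to half the difference $\Xi$ of the two ramp increments. Under $\mathbb Q$, $\Xi$ is centred Gaussian with variance $\tau_0/2$ and is independent of the other coordinates.

Condition on the bridges, on the plateau weights, and on the sums of the two ramp increments. This determines the selection. It also determines all the $b$, because the two maxima move together when a ramp increment changes. The $\Xi$ are conditionally independent and symmetric, with laws depending only on the ramp sums. By the chain rule and convexity, each bump adds at most $b^2/\tau_0$ to the entropy. This proves (15).

**Step 3: spikes.** Call a used point *bad* if it is not the anchor of a good pair. By Proposition 4.7 and (14), there are at most $2n_0$ bad points with probability tending to one. Here we use that a pair contains at most one prominent point.

*Retain* the bump of $(j,I)$ if this pair is good and $I$ contains no bad point on the bonds $j-1,j,j+1$. For every other selected pair, subtract $\eta\phi_I$ from row $j$.

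The used points that are not anchors of retained bumps are called *spikes*. There are $O(n_0)$ of them. In each column they form runs of fewer than $K^2$ consecutive bonds. To the $i$-th spike $(j,m)$ of a run, counted upwards, assign the interval
$$m-1+\Big[\frac{2i-1}{3K^2},\frac{2i}{3K^2}\Big].$$
The *active* intervals of a bond are its spike intervals and the intervals $I$ of its retained bumps. By construction, active intervals on the same bond or on adjacent bonds are disjoint.

For each spike, add to row $j$ a tent function supported on its interval. Choose its height in $N^{-10}\mathbb Z\cap[0,2\eta]$ so that the maximum of $D^g_j$ on the interval is within $N^{-10}$ of $D_j(m)+\eta$. This defines $g$.

An addition to row $j$ raises $D^g_j$ and lowers $D^g_{j-1}$. By (13), the following properties hold in the middle zone.

- (a) On an active interval of bond $j$ with anchor or spike $(j,m)$, we have $|\max D^g_j-D_j(m)-\eta|\le N^{-10}$.
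- (b) On the active intervals of bond $j$, $D_j^g(s)\le D_j(\lceil s\rceil)+\eta+CK$.
- (c) Outside them, $D_j^g(s)\le D_j(\lceil s\rceil)+CK$.

In the end zones $D^g_j\le D^f_j+\eta-K$, with equality at the peaks.

**Step 4: the passage times agree.** We claim that for all $k\le n\le N$,
$$\Big|\max_tg[t]-\max_{\text{tableaux}}\sum_xD_{j(x)}(t(x))-\eta k(n-k)\Big|\le N^{-8}.\tag{16}$$

For the lower bound, take the optimal tableau. Put its jumps in the end zones at their peaks. Put each other jump at the maximum of $D^g_j$ on its active interval. The order is respected, for two reasons: the interval of a retained bump contains no used point on an adjacent bond, and spike intervals increase along a run. Now use (a).

For the upper bound, take any configuration $t$. Call a jump in the middle zone *hot* if it lies in an active interval of its bond, and *cold* otherwise. Within a column, a *cluster* is the set of jumps on a maximal run of consecutive bonds that all carry a jump in that column. Call a jump *exact* in two cases:

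- it lies in a retained bump $(j,I)$, and the bonds $j\pm1$ have no jump in $I$;
- all the jumps of its cluster lie in spike intervals.

Between two jumps on bond $j$ there is a jump on bond $j+1$. Hence the number of jumps in an active interval is at most one more than the number of cold jumps of the adjacent bonds in it. In particular, a bump whose jumps are not exact contains at most twice as many jumps as there are such cold jumps.

Now take a jump in a spike interval which is not exact. Consider the maximal run of bonds around it that carry spike jumps in this column. This run has fewer than $K^2$ bonds. Since the jump is not exact, there is a cold jump in the column on one of these bonds or next to them. Altogether,
$$\#\{\text{hot jumps that are not exact}\}\le CK^2\,\#\{\text{cold jumps}\}.\tag{17}$$

Move each exact jump to the peak of its anchor or spike. Move each other jump of the middle zone from $s$ to $\lceil s\rceil$. The result $t'$ is a configuration. Indeed, the only case to check is that of neighbouring cells in the same column. Either both go to the end of the column, or both lie in spike intervals, which are ordered like their peaks.

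For each jump, consider the quantity $D^g_j(t(x))-D^f_j(t'(x))-(\eta-K)$. It is

- at most $0$ in the end zones;
- at most $N^{-10}$ for an exact jump, by (a);
- at most $CK$ for any other hot jump, by (b);
- at most $CK-\eta$ for a cold jump, by (c).

Since $\eta=K^4$, (17) shows that the last two kinds have a nonpositive total. Thus $g[t]\le f[t']+(\eta-K)k(n-k)+N^{-8}$, and (4) gives (16).

Finally $g_j(M)=S_j(M)+2d_0\eta$. So, with probability tending to one,
$$\big|\lambda(g)/\sqrt T-\tilde\lambda\big|_\infty\le N^{-7}\quad\text{and}\quad\lambda_1^N(g)\le3\sqrt{NM}+CN\eta\le T/2.\tag{18}$$
The second bound follows from the Brownian coupling of Section 4.1.

**Step 5: conclusion.** Put $V=N^{2-\varepsilon/5000}$. Let $\mathcal B$ be the set of environments such that $\lambda^N_1\le T/2$ and $\lambda/\sqrt T$ is within $N^{-7}$ of $\mathcal A_N$.

On $\{Z\le T/2\}$, the density of the matrix (12) with respect to the law of $\sqrt TX$ is at most
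$$\mathbb E_Y\,e^{\operatorname{Tr}(ZYY^*)/T}=\det(1-Z/T)^{-2d_0}\le4^{Nd_0}.$$
So (2) gives $\mathbb Q(\mathcal B)\le e^{-V/2}$.

The correction $g-g^0$ belongs to a deterministic family $\mathcal H$ of at most $\exp(Cn_0\log N)$ functions supported in the middle zone. Each has squared Cameron–Martin norm at most $CK^{10}n_0=o(V)$. By the Cameron–Martin formula and the Cauchy–Schwarz inequality,
$$\mathbb Q(\mathcal B-\mathcal H)\le|\mathcal H|\,e^{o(V)}\,\mathbb Q(\mathcal B)^{1/2}\le e^{-V/5}.$$
The entropy inequality and (15) then give
$$\mathbb P(g^0\in\mathcal B-\mathcal H)\le\frac{5(n_0+\log2)}V\longrightarrow0.$$
By (18), outside an event of vanishing probability, $\tilde\lambda\in\mathcal A_N$ implies $g\in\mathcal B$, and hence $g^0\in\mathcal B-\mathcal H$. This proves the theorem. ∎
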